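\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf SpecRound: Learning Almost Every Graph from $\Theta(m\log m)$ Stationary Signals with an Unknown Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary graph signal is white noise passed through a function of the adjacency matrix. We determine how many such signals are needed to learn a dense random graph on $m$ nodes when this function, the filter, is unknown. We give a polynomial-time method, \textit{SpecRound}, that recovers an Erd\H{o}s--R\'enyi graph of any fixed density exactly from $O(m\log m)$ Gaussian signals. The filter need not be monotone or invertible. It has to satisfy two non-degeneracy conditions, which hold for every strictly low-pass or high-pass filter and for almost every polynomial filter. We also prove that $\Omega(m\log m)$ signals are necessary for every Lipschitz power spectrum bounded away from zero, even if it is known. The proof rests on two facts about the covariance. An entrywise nonlinearity turns it into a multiple of the centered adjacency matrix plus noise that is far from commuting with it, and no sparse error matrix of moderate operator norm comes close to commuting with it.
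\end{abstract}

\section{Introduction}
Inferring a network from signals on its nodes is a basic problem in statistics and graph signal processing \cite{MSMR19}. Classical methods fix the link between the graph and the data in advance. A Gaussian graphical model, for instance, identifies the graph with the support of the inverse covariance. Stationarity \cite{MSLR17,PV17} is a much weaker assumption: the covariance is \emph{some} function of the adjacency matrix.

Segarra, Marques, Mateos and Ribeiro \cite{SMMR17} proposed to learn graphs from this assumption alone. The covariance has the same eigenvectors as the adjacency matrix, so one can search for a graph that fits the estimated eigenvectors or nearly commutes with the sample covariance. Their experiments show that this often works for Erd\H{o}s--R\'enyi graphs.

The number of signals that such a search requires has remained unclear. For a smooth filter, neighboring eigenvalues of the covariance of a dense graph on $m$ nodes are typically $O(1/m)$ apart. With $n$ signals the sampling error is of order $\sqrt{m/n}$, so the usual perturbation bound controls eigenvectors only when $n\gg m^3$. Moreover, a filter that is not monotone gives distant graph frequencies the same power, and their eigenvectors mix. Yet $n$ signals contain as many numbers as there are node pairs once $n$ is of order $m$. This leaves the following question.
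\begin{center}
\textit{Can a graph be learned exactly and efficiently from a nearly linear number of stationary signals, without knowledge of the filter?}
\end{center}
We show that it can for almost every graph, and we identify the optimal order of the sample size.

\subsection{Contributions}
First, we design SpecRound and prove that it recovers $G(m,p)$ exactly from $O(m\log m)$ signals, for every fixed $p\in(0,1)$ and every admissible filter (Theorem \ref{thm-main}). It is given neither $p$ nor the filter. The case $p=1/2$ covers all but a vanishing fraction of the graphs on $m$ nodes.

Second, we prove a matching lower bound (Theorem \ref{thm-lower}). On the filters covered by both theorems, not knowing the filter costs only a constant factor in sample size.

Third, we prove a uniform lower bound on the commutator of a sparse matrix with a function of a random graph (Proposition \ref{prop-rsc}). It allows a constant fraction of nonzero entries and loses no logarithmic factor, which is what makes the optimal order reachable.

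Our results concern dense random graphs and Gaussian signals. They do not cover power spectra that are even, or constant on a band.

\subsection{Related Work}
Learning from spectral templates was introduced in \cite{SMMR17} and \cite{PGM18}. De Castro, Espinasse and Rochet \cite{DER17} studied identifiability from eigenspaces, including a threshold for Erd\H{o}s--R\'enyi supports, and proposed a commutator criterion. Shafipour and Mateos \cite{SM20} applied proximal gradient steps to such a criterion. The closest finite-sample results are those of Navarro, Wang, Marques, Uhler and Segarra \cite{NWM22}, who bound the error of an $\ell_1$ program under conditions on the instance, and of Liu, Zhu and So \cite{LZS23}, who prove that a log-barrier program converges to its population version. Both involve instance-dependent constants whose growth with $m$ is not determined. To our knowledge, no published result gives exact recovery of a dense graph from nearly linearly many signals under an unknown filter. When the link is the matrix inverse, the sample complexity is well studied \cite{RWRY11,WWR10}.

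Several of our ingredients have precedents. Subtracting the average derivative from an entrywise nonlinearity is the correction used in FastICA \cite{Hyv99} and orthogonal approximate message passing \cite{MP17}. That such a nonlinearity yields a linear term plus free noise is familiar from nonlinear random matrix theory \cite{BP21}. We prove the version we need by diagram expansions in the style of \cite{Mal20,JP24}. Filtering onto nearly commuting matrices appears in spectral graph matching \cite{FMWX23}, and our refinement stage is a projected power method \cite{CC18}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Let $\ad_KX=[K,X]=KX-XK$. Let $e_a$ be the standard basis vectors and $\one$ the all-one vector, and put
\[
J=\one\one^\top,\qquad u=\one/\sqrt m,\qquad Q=I-uu^\top,\qquad \bar X=J-I-X .
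\]
Thus $\bar X$ is the complement of a graph $X$. The average of the off-diagonal entries of $X$ is $\avg(X)$. For symmetric $X$, the matrix $T_a(X)$ is obtained by clipping its eigenvalues to $[-a,a]$. Limits are taken as $m\to\infty$, random $o(1)$ terms vanish in probability, and ``whp'' means with probability $1-o(1)$. Constants $c,C>0$ may change from line to line and may depend on $p$, the filter and other fixed parameters.

\section{Preliminaries}
Fix $p\in(0,1)$ and let $A$ be the adjacency matrix of $G(m,p)$. Put $\sigma=\sqrt{p(1-p)}$ and $S=A/(\sigma\sqrt m)$. The matrix $S$ has one eigenvalue of order $\sqrt m$. The others follow the semicircle law $\mu$ on $[-2,2]$.

A filter is a continuous function $h:\R\to\R$ that does not depend on $m$. No growth condition is imposed. We observe $n$ signals that, given $A$, are independent copies of
\[
x=h(S)\,\epsilon,\qquad \epsilon\sim\mathcal N(0,I).
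\]
Their covariance is $\Sigma=f(S)$, where $f=h^2$ is the power spectrum.

\begin{definition}
Let $\lambda\sim\mu$. The filter is \emph{admissible} if
\begin{itemize}
\item[\rm(F1)] the law of $f(\lambda)$ has no atoms, and
\item[\rm(F2)] $\E[\lambda\mid f(\lambda)]$ is not almost surely zero.
\end{itemize}
\end{definition}

\begin{remark}
Condition {\rm(F1)} holds if $f$ is strictly monotone on $[-2,2]$, or analytic and non-constant. Condition {\rm(F2)} holds if the maximizers of $f$ on $[-2,2]$ are all positive or all negative, because large values of $f$ then reveal the sign of $\lambda$. It also holds if $\E[\lambda f(\lambda)]\ne0$, which is true for almost every polynomial $h$ of any given positive degree. Condition {\rm(F2)} is an analogue of having generative exponent one in a single-index model \cite{DPLB24}.
\end{remark}

Since $\Sigma$ may have a huge eigenvalue, we work with
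\[
K=(I+\Sigma)^{-1}=\varphi(S),\qquad \varphi=1/(1+f)\in(0,1].
\]
Then $[K,A]=0$, and $\ad_K$ is a self-adjoint contraction in the Frobenius norm. We split the signals into two equal halves with empirical second-moment matrices $\hat\Sigma_1,\hat\Sigma_2$, and set $K_i=(I+\hat\Sigma_i)^{-1}$.

\section{Ambiguity of the Filter and the Proposed Method}
The following example shows why estimating the filter and inverting it is not enough.

\begin{example}
Let $h(x)=x^2+x+1$, which is admissible. Since $h(x)=h(-1-x)$, replacing any set of eigenvalues $x$ of $S$ by $-1-x$ leaves $\Sigma$ unchanged. Even with $h$ known and infinitely many signals, up to $2^m$ symmetric matrices explain the data. The true one has to be recognized from its entries.
\end{example}

SpecRound, given in Algorithm \ref{algo}, has three stages.

\textbf{Initialization.} An off-diagonal entry of $\sqrt mK^j$ behaves like a multiple of $A_{ab}-p$ plus Gaussian noise. This noise nearly commutes with $K$, so the commutator cannot separate it from the graph. An entrywise sine or cosine, with its average slope removed, replaces it by noise that does not commute with $K$. Because $A_{ab}$ is not Gaussian, a multiple of the graph survives. The operator $(I-\ad_K^2)^k$ then suppresses the new noise.

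\textbf{Refinement.} We repeatedly clip the spectrum, take a gradient step on the commutator, and push the entries toward $0$ and $1$.

\textbf{Orientation.} The first two stages determine the graph up to complementation. The sign of
\[
\mathcal T(X)=(K_2\one)^\top Q\,\big(K_1-(u^\top K_1u)I\big)\,QX\one
\]
decides between the two candidates.

\begin{algorithm}[H]
\caption{SpecRound}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $K_1,K_2$, an integer $k\ge1$ and a margin $\gamma\in(0,1)$.
\FOR{$j=1,\dots,k$ and $\tau\in\{\cos,\sin\}$}
\STATE Set $G=\sqrt m\,K_1^j$ and, applying $\tau$ and $\tau'$ entrywise,
\[F_{aa}=0,\qquad F_{ab}=\tau(G_{ab})-\avg(\tau(G))-\avg(\tau'(G))\,G_{ab}\quad(a\ne b).\]
\STATE Set $Y^{j,\tau}=(I-\ad_{K_1}^2)^kF$.
\ENDFOR
\STATE Let $Y$ be the $Y^{j,\tau}$ of largest Frobenius norm. Let $X^0$ be the graph with edges $\{ab:a\neq b,\ Y_{ab}>0\}$.
\FOR{$t=0,\dots,\lceil2\gamma^{-1}\log m\rceil$}
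\STATE $Z=X^t-QX^tQ+T_{2\sqrt m}(QX^tQ)$.
\STATE $W=Z-[K_1,[K_2,Z]]$.
\STATE Obtain $X^{t+1}$ from $(1+\gamma)W-\frac\gamma2J$ by clipping the entries to $[0,1]$ and zeroing the diagonal.
\ENDFOR
\STATE Let $X$ be the last iterate. Return $X$ if $\mathcal T(X)<0$, and $\bar X$ otherwise.
\end{algorithmic}
\end{algorithm}

For fixed $k$ and $\gamma$, the method needs the two empirical covariances and $O(\log m)$ products and eigendecompositions of $m\times m$ matrices.

\section{Recovery Guarantee of SpecRound}
\begin{theorem}\label{thm-main}
Fix $p\in(0,1)$ and an admissible filter. There is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$, there are $k_0$ and $C$ with the following property. For every fixed $k\ge k_0$, if $n\ge Cm\log m$, then SpecRound returns $A$ whp.
\end{theorem}

\begin{theorem}\label{thm-lower}
Suppose that $f$ is Lipschitz on $\R$ and $\inf f>0$. Every estimator $\hat A$, even one that knows $p$ and $f$, satisfies for large $m$
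\[
\PP(\hat A=A)\le\frac{C\,(1+n/m)}{\log m}.
\]
\end{theorem}

\begin{remark}
{\rm(i)} For admissible filters as in Theorem \ref{thm-lower}, the sample complexity of exact recovery is therefore $\Theta(m\log m)$, with or without knowledge of the filter.\\
{\rm(ii)} The filter affects the tuning only through how small $\gamma$ and how large $k$ must be. We have not optimized the constants.
\end{remark}

Theorem \ref{thm-main} follows from three propositions, all stated for an admissible filter. The first shows that the initialization is accurate as soon as $n\gg m$.

\begin{proposition}\label{prop-init}
For every $\theta>0$ there is $k_0$ such that, if $k\ge k_0$ is fixed and $n/m\to\infty$, then whp $X^0$ differs from $A$ or from $\bar A$ in at most $\theta m^2$ entries.
\end{proposition}

The second shows that every sparse error is detected by the commutator or by the spectral clipping. Let $\mathcal E_s$ be the set of symmetric matrices with zero diagonal, entries in $[-1,1]$ and at most $s$ nonzero entries. Let
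\[
d(X)=\|X-T_{4\sqrt m}(X)\|_F ,
\]
which is the Frobenius distance from $X$ to the operator-norm ball of radius $4\sqrt m$.

\begin{proposition}\label{prop-rsc}
There is $c_0\in(0,1]$ such that for every $\delta>0$ there is $\theta>0$ for which, whp,
\[
\|[K,\Delta]\|_F+d(Q\Delta Q)\ \ge\ c_0\|\Delta\|_F-\delta\sqrt s
\qquad\text{for all } s\le\theta m^2 \text{ and } \Delta\in\mathcal E_s .
\]
\end{proposition}

The third controls the sampling noise. It is the only place where the factor $\log m$ is needed.

\begin{proposition}\label{prop-noise}
If $n\ge m\log m$, then whp $\mathcal T(A)<0<\mathcal T(\bar A)$ and
\[
\big\|[K_1,[K_2,B]]\big\|_\infty\le C\sqrt{m\log m/n}+o(1)\qquad\text{for } B\in\{A,\bar A\}.
\]
\end{proposition}

All proofs are in the appendix.

\section{Conclusion}
We have shown that a dense random graph can be learned exactly, in polynomial time, from $O(m\log m)$ stationary signals generated by an unknown admissible filter, and that this order cannot be improved in general. The method never needs an accurate estimate of an individual bulk eigenvector. It uses approximate commutation and the discreteness of the entries.

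Two questions remain. When (F2) fails, as it does for an even power spectrum, our initialization carries no signal, and we do not know whether an efficient method exists at this sample size. The optimal sample size for sparse graphs under a general unknown filter is also not addressed here.

\appendix
\section*{\LARGE Appendix}

\section{Auxiliary Lemmas}
Let $\xi_{ab}=(A_{ab}-p)/\sigma$ for $a\ne b$, let $\xi_{aa}=0$, and let $H=(\xi_{ab})/\sqrt m$. Then
\begin{equation}\label{eq-S}
S=H+\frac p\sigma\Big(\sqrt m\,uu^\top-\frac{I}{\sqrt m}\Big).
\end{equation}
Put $v_0=\Var\varphi(\lambda)$, which is positive by (F1). Let $\mathcal R$ be the set of real-valued finite linear combinations of the functions $x\mapsto(x-\zeta)^{-1}$, $\zeta\notin\R$. It is uniformly dense in the continuous functions that vanish at infinity.

If $\psi$ is $1$-Lipschitz and $X,X'$ are symmetric, expansion in their eigenbases gives
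\begin{equation}\label{eq-lip}
\|\psi(X)-\psi(X')\|_F\le\|X-X'\|_F,\qquad \|[M,\psi(X)]\|_F\le\|[M,X]\|_F .
\end{equation}
We use two facts about $H$. First, $\|H\|\le2+o(1)$ \cite{FK81}. Second, let $s_\mu(\zeta)=\int(x-\zeta)^{-1}d\mu(x)$. For fixed $\zeta\notin\R$ and $\delta>0$, large $m$, and all deterministic unit vectors $x,x'$,
\begin{equation}\label{eq-iso}
\PP\big(|x^\top(H-\zeta)^{-1}x'-s_\mu(\zeta)\,x^\top x'|>\delta\big)\le m^{-10}.
\end{equation}
This is a weak form of the isotropic law \cite[Theorem 2.12]{BEK14}. That theorem applies after adding independent diagonal entries $\pm m^{-1/2}$, which changes $H$ by $o(1)$ in norm.

\begin{lemma}\label{lem-spec}
Let $\lambda_1$ be the top eigenvalue of $S$, and put $b=\varphi(\lambda_1)$, $z=QHu$ and $y=Q(K-bI)z$.
\begin{itemize}
\item[\rm(i)] We have $\lambda_1\to\infty$, the other eigenvalues lie in $[-3,3]$ whp, and
\[\|K-Q\varphi(QHQ)Q-b\,uu^\top\|=o(1).\]
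In particular, $\|[K,uu^\top]\|_F=o(1)$.
\item[\rm(ii)] We have $\|z\|\to1$, $\|y\|^2\ge v_0-o(1)$ and $\|y\|_\infty+\|Ky\|_\infty=o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The eigenvalue claims follow from \eqref{eq-S} and Weyl's inequality. By the Davis--Kahan theorem, the top eigenvector $q$ can be signed so that $\|q-u\|=O(m^{-1/2})$. With $Q_1=I-qq^\top$, \eqref{eq-S} gives $\|Q_1SQ_1-QHQ\|=O(m^{-1/2})$. Now $K=Q_1\varphi(Q_1SQ_1)Q_1+b\,qq^\top$, and the claim follows by approximating $\varphi$ with polynomials on $[-3,3]$.

(ii) By the Schur complement formula,
\[
u^\top(H-\zeta)^{-1}u=\big(u^\top Hu-\zeta-z^\top(QHQ-\zeta)^{-1}z\big)^{-1}.
\]
We have $u^\top Hu\to0$ and $s_\mu=(-\zeta-s_\mu)^{-1}$. Hence \eqref{eq-iso} gives $z^\top(QHQ-\zeta)^{-1}z\to s_\mu(\zeta)$. So the spectral measure of $z$ under $QHQ$, which is supported in $[-3,3]$ whp, converges to $\mu$. Thus $\|z\|\to1$ and, by (i), $\|y\|^2=\int(\varphi-b)^2d\mu+o(1)\ge v_0-o(1)$.

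By \eqref{eq-iso}, a union bound and the density of $\mathcal R$, we have $\max_a|e_a^\top H^lu|=o(1)$ for each fixed $l$. By (i), for any $\delta>0$ both $y$ and $Ky$ are within $\delta+o(1)$ of vectors obtained by applying to $u$ a polynomial in $H$ and $uu^\top$ of bounded degree and coefficients. Such vectors are bounded combinations of finitely many $H^lu$. This proves the last claim.
\end{proof}

\begin{lemma}\label{lem-sample}
Condition on $A$ and let $n\ge Cm$. The matrix $K_0=\E[K_1\mid A]$ commutes with $A$. Whp, $\|K_i-K\|\le C\sqrt{m/n}$ for $i=0,1,2$. For fixed unit vectors $x,x'$, $i\in\{1,2\}$ and $0<t\le\sqrt n$,
\begin{equation}\label{eq-bilinear}
\PP\big(|x^\top(K_i-K_0)x'|>t/\sqrt n\big)\le Ce^{-ct^2}.
\end{equation}
\end{lemma}
\begin{proof}
In law, $\hat\Sigma_1=\Sigma^{1/2}N\Sigma^{1/2}$, where $N=\frac2n\Gamma\Gamma^\top$ and $\Gamma$ is an $m\times\frac n2$ standard Gaussian matrix. The law of $K_1$ is invariant under conjugation by sign flips in an eigenbasis of $A$. So $K_0$ is diagonal in that basis.

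By \cite[Theorem 4.6.1]{Ver18}, $\|N-I\|\le C\sqrt{m/n}$ whp and in expectation, and the event $\mathcal G=\{\|N-I\|\le\frac12\}$ fails with probability at most $2e^{-cn}$. On $\mathcal G$ we have $\Sigma\preceq2\hat\Sigma_1$, so $\|K_1\Sigma^{1/2}\|^2\le2\|K_1\hat\Sigma_1K_1\|\le\frac12$. For two matrices $N,N'$ within $\frac12$ of $I$, the resolvent identity then gives
\[
\|K_1(N)-K_1(N')\|=\|K_1(N)\Sigma^{1/2}(N'-N)\Sigma^{1/2}K_1(N')\|\le\tfrac12\|N-N'\|.
\]
Taking $N'=I$ proves the norm bounds. The same inequality shows that $x^\top K_1x'$ is a $(2/\sqrt n)$-Lipschitz function of $\Gamma$ on $\mathcal G$. Extend it to a function with values in $[-1,1]$ and the same Lipschitz constant. This changes its mean by at most $4e^{-cn}$, and Gaussian concentration gives \eqref{eq-bilinear}.
\end{proof}

\section{Proof of Proposition \ref{prop-init}}
Write $M\approx M'$ if $\|M-M'\|_F=o(\sqrt m)$ in probability. This relation is preserved under multiplication by matrices of bounded norm.

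\subsection{Diagram calculus}
Consider a fixed loopless multigraph with edge multiplicities at most two. Some vertices are pinned to distinct labels. The other $w$ vertices are free, and $t$ of these meet only double edges. Summing over injective labelings by $\{1,\dots,m\}$, we claim that
\begin{equation}\label{eq-count}
\Big\|\sum_{\text{labelings}}\ \prod_{\text{edges }ab}\xi_{ab}\Big\|_{L^2}=O\big(m^{(w+t)/2}\big).
\end{equation}
Indeed, $\xi_{ab}^2=1+\kappa\xi_{ab}$ with $\kappa=(1-2p)/\sigma$. Expanding the double edges leaves simple graphs with $t'\le t$ isolated free vertices. These vertices contribute a factor $O(m^{t'})$. The rest is a sum of $O(m^{w-t'})$ orthonormal monomials, each repeated $O(1)$ times.

A \emph{diagram} $D$ is a connected simple graph with distinct left and right roots and $w$ other vertices. For $a\ne b$, let $Z_D(a,b)$ be $m^{-w/2}$ times the sum in \eqref{eq-count} with the roots pinned to $a,b$. Put $Z_D(a,a)=0$ and $M_D=Z_D/\sqrt m$.

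Let $P_l$ be the path with $l$ edges, rooted at its ends, and set $M_{P_0}=I$. A \emph{theta diagram} $\Theta$ consists of at least two internally disjoint paths between the roots. Juxtaposition denotes concatenation. Let $U_l$ be the orthonormal polynomials of $\mu$, so that $U_0=1$, $U_1=x$ and $xU_l=U_{l+1}+U_{l-1}$.

\begin{lemma}\label{lem-diagram}
For diagrams $D,D'$ and a theta diagram $\Theta$, the following hold.
\begin{itemize}
\item[\rm(i)] $\frac1m\langle M_D,M_{D'}\rangle$ converges in probability to the number of root-preserving isomorphisms $D\to D'$.
\item[\rm(ii)] $\|M_Du\|$ and $\|M_D^\top u\|$ are bounded in probability.
\item[\rm(iii)] $U_l(H)\approx M_{P_l}$ and $U_l(H)M_\Theta U_{l'}(H)\approx M_{P_l\Theta P_{l'}}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $D,D'$ have $v,v'$ vertices. The quantity is $m^{-(v+v')/2}$ times a sum over pairs of labelings that agree on the roots. Group the pairs by their pattern of shared vertices. With $r$ shared vertices, there are $v+v'-r$ free vertices and $t\le r$, so the group is $O(m^{(t-r)/2})$ in $L^2$. If $t=r$, every neighbor of a shared vertex is shared. By connectivity the pattern is then an isomorphism, and expanding the squares shows that its contribution tends to $1$.

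(ii) By \eqref{eq-count} with $t=0$, each entry of these vectors is $O(m^{-1/2})$ in $L^2$.

(iii) We claim that $HM_D\approx M_{P_1D}+M_{D^-}$ if $D=P_1D^-$, and that $HM_D\approx M_{P_1D}$ if the left root has degree at least two. We have
\[\sqrt m\,(HM_D)_{ab}=m^{-1/2}\sum_c\xi_{ac}Z_D(c,b).\]
Let $a\ne b$. The labelings that avoid $a$ sum to $Z_{P_1D}(a,b)$. In the others, a non-root vertex is labeled $a$. There are then $w$ free vertices, and the normalization is $m^{-(w+1)/2}$. Such a group is $O(m^{-1/2})$ in $L^2$ unless $t=1$, which happens only if the vertex labeled $a$ is the sole neighbor of the left root. In that case, summing $\xi_{ac}^2$ over $c$ gives $Z_{D^-}(a,b)+O(m^{-1/2})$.

For $a=b$ there are $w+1$ free vertices, and $t=0$ unless $D=P_1$. So the diagonal is negligible, except that $(H^2)_{aa}=1+O(m^{-1/2})$. This proves the claim. The same holds for right multiplication, and (iii) follows from the recursion for $U_l$.
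\end{proof}

Let $\xi$ have the law of $\xi_{12}$.

\begin{lemma}\label{lem-hermite}
Let $g=\sum_{l\ge2}c_lZ_{P_l}$ be a finite sum, and let $\eta\sim\mathcal N(0,\nu)$ be independent of $\xi$, where $\nu=\sum c_l^2$. Let $\mathrm{He}_r$ be the monic Hermite polynomials for variance $\nu$.

The empirical joint moments of $(\xi_{ab},g_{ab})_{a\ne b}$ converge in probability to those of $(\xi,\eta)$. Moreover, if $i\in\{0,1\}$ and $i+r\ge2$, then the zero-diagonal matrix with entries $\xi_{ab}^i\mathrm{He}_r(g_{ab})/\sqrt m$ is $\approx$ a fixed linear combination of matrices $M_\Theta$.
\end{lemma}
\begin{proof}
Let $g^{(0)}=1$ and $g^{(r)}=\sum c_{l_1}\cdots c_{l_r}Z_{D(l_1,\dots,l_r)}$, where $D(l_1,\dots,l_r)$ joins the roots by internally disjoint paths of these lengths. Expand $g_{ab}g^{(r)}_{ab}$ by patterns of shared non-root vertices. By \eqref{eq-count}, a pattern is $O(m^{-1/2})$ unless every such shared vertex meets only double edges. In that case the new path is either disjoint from the others or equal to one of them. Hence
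\[
g_{ab}\,g^{(r)}_{ab}=g^{(r+1)}_{ab}+r\nu\,g^{(r-1)}_{ab}+O(m^{-1/2})\quad\text{in }L^2 .
\]
All terms are polynomials of bounded degree, so hypercontractivity extends this to every fixed $L^q$. This is the Hermite recursion, and therefore $\mathrm{He}_r(g_{ab})=g^{(r)}_{ab}+O(m^{-1/2})$ in $L^2$.

Multiplication by $\xi_{ab}$ adds an edge between the roots, which proves the second claim. By Lemma \ref{lem-diagram}(ii), the average of $\xi^i_{ab}g^{(r)}_{ab}$ tends to zero whenever $i+r\ge1$. Together with $\xi^2=1+\kappa\xi$, this proves the first.
\end{proof}

\subsection{Analysis of the initialization}
Let $\rho_j=\E[\lambda\varphi(\lambda)^j]$ and $\nu_j=\Var(\varphi(\lambda)^j)-\rho_j^2$. With $\eta\sim\mathcal N(0,\nu_j)$ independent of $\xi$, define
\[
\alpha_{j,\tau}=\E\big[\xi\,\tau(\rho_j\xi+\eta)-\rho_j\,\tau'(\rho_j\xi+\eta)\big].
\]
Define also
\[
\omega_k=\iint\big(1-(\varphi(x)-\varphi(x'))^2\big)^{2k}d\mu(x)\,d\mu(x').
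\]
By (F1) and dominated convergence, $\omega_k\to0$ as $k\to\infty$. We claim that, for fixed $j$ and $k$,
\begin{equation}\label{eq-init}
\|Y^{j,\tau}-\alpha_{j,\tau}\sqrt m\,H\|_F\le\big(\sqrt{\omega_k}+o(1)\big)\,m .
\end{equation}

Take a polynomial $\psi$ within $\delta$ of $\varphi$ on $[-3,3]$, and let $K'=Q\psi(QHQ)Q+b\,uu^\top$. By Lemmas \ref{lem-spec} and \ref{lem-sample}, $\|K_1-K'\|\le\delta+o(1)$. Since $\tau$ and $\tau'$ are bounded and Lipschitz, replacing $K_1$ by $K'$ changes $Y^{j,\tau}$ by $(O(\delta)+o(1))m$ in Frobenius norm. The numbers $\alpha_{j,\tau}$ and $\omega_k$ depend continuously on $\varphi$. So it suffices to prove \eqref{eq-init} with $(K',\psi)$ in place of $(K_1,\varphi)$.

By Lemma \ref{lem-diagram}(ii) and (iii), the span of the matrices $M_{P_l}$ and $M_{P_l\Theta P_{l'}}$ is, up to $\approx$, closed under multiplication by $H$ and annihilated by $uu^\top$. On this span $K'$ acts as $\psi(H)$ from either side. Writing $\psi^j=\sum c_lU_l$, we get $(K')^j\approx\sum c_lM_{P_l}$. Thus the off-diagonal entries of $G$ are $\rho_j\xi_{ab}+g_{ab}$, up to an error of $o(m)$ in Frobenius norm, with $g$ as in Lemma \ref{lem-hermite}.

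Expand $\tau(\rho_j\xi+\eta)$ in the orthogonal system $\xi^i\mathrm{He}_r(\eta)$. By Gaussian integration by parts, its component along $\eta$ is $\E[\tau']\eta$. Therefore
\[
\tau(\rho_j\xi+\eta)-\E[\tau]-\E[\tau']\,(\rho_j\xi+\eta)=\alpha_{j,\tau}\,\xi+R(\xi,\eta),
\]
where $R$ is the projection of $\tau(\rho_j\xi+\eta)$ onto the terms with $i+r\ge2$. In particular $\E R^2\le1$.

Let $R_0$ be a finite truncation of $R$ with $L^2$ error at most $\delta'$. By Lemma \ref{lem-hermite}, empirical averages of continuous functions of $(\xi_{ab},g_{ab})$ of polynomial growth converge to their expectations. Hence $F/\sqrt m$ is within $(\delta'+o(1))\sqrt m$ of $\alpha_{j,\tau}H+N$, where $N$ is a fixed combination of matrices $M_\Theta$ and $\|N\|_F^2/m\to\E R_0^2\le1$.

The operator $(I-\ad_{K'}^2)^k$ is bounded and fixes $H$ up to $\approx$. To apply it to $N$, write
\[
\big(1-(\psi(x)-\psi(x'))^2\big)^k=\sum\pi_{ll'}U_l(x)U_{l'}(x').
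\]
The image of $N$ is $\approx\sum\pi_{ll'}U_l(H)NU_{l'}(H)$. A root-preserving isomorphism between diagrams of the form $P_l\Theta P_{l'}$ preserves $l$ and $l'$, and is the same thing as one between their theta parts. By Lemma \ref{lem-diagram}(i) and (iii), the squared norm of the image, divided by $m$, tends to $\E R_0^2\sum\pi_{ll'}^2\le\omega_k$. Letting $\delta'\to0$ proves \eqref{eq-init}.

Next we show that some $\alpha_{j,\tau}$ is nonzero. With $\chi(t)=\E e^{\mathrm it\xi}$,
\[
\alpha_{j,\cos}+\mathrm i\,\alpha_{j,\sin}=-\mathrm i\,e^{-\nu_j/2}\big(\chi'(\rho_j)+\rho_j\chi(\rho_j)\big).
\]
The entire function $\chi'(t)+t\chi(t)$ is not identically zero, because $\xi$ is not Gaussian. So it has no zero in some punctured neighborhood of $0$. By (F1), $\varphi(\lambda)<1$ almost surely, so $\rho_j\to0$. If $\rho_j=0$ for all $j\ge j_0$, then $\varphi(\lambda)^{j_0}\E[\lambda\mid\varphi(\lambda)]$ is orthogonal to all polynomials in $\varphi(\lambda)$ and hence vanishes, contrary to (F2). Thus $\alpha_*:=|\alpha_{j,\tau}|>0$ for some $j=j_*$ and some $\tau$.

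Let $k\ge j_*$ satisfy $\sqrt{\omega_k}\le\alpha_*/5$. Since $\|H\|_F^2/m\to1$, \eqref{eq-init} shows that whp the selected candidate has coefficient $|\alpha|\ge\alpha_*/2$. At an entry where $Y_{ab}$ does not have the sign of $\alpha\xi_{ab}$, the error is at least $|\alpha|\min(p,1-p)/\sigma$. By \eqref{eq-init} there are at most $C\omega_km^2$ such entries, with $C$ independent of $k$. Elsewhere $X^0$ agrees with $A$ if $\alpha>0$ and with $\bar A$ if $\alpha<0$. Since $\omega_k\to0$, the proposition follows. \qed

\section{Proof of Proposition \ref{prop-rsc}}
\subsection{Bounds for a fixed matrix}
\begin{lemma}\label{lem-conc}
Let $g\in\mathcal R$ and $M=g(S)$. For every fixed symmetric $Y$ and $t>0$,
\begin{align}
\PP\big(|\langle M-\E M,Y\rangle|>t\big)&\le2\exp\big(-cmt^2/\|Y\|_F^2\big),\label{eq-lin}\\
\PP\big(\|[M,Y]\|_F^2<\E\|[M,Y]\|_F^2-t\big)&\le\exp\big(-cmt^2/(\|Y\|^2\|Y\|_F^2)\big).\label{eq-quad}
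\end{align}
\end{lemma}
\begin{proof}
Let a superscript $ab$ indicate that the pair $ab$ of $A$ is flipped. If $\sum_{a<b}(\Phi^{ab}-\Phi)^2\le V$ for every graph, then each tail of $\Phi-\E\Phi$ is at most $e^{-t^2/(2V)}$ \cite[Theorem 6.7]{BLM13}.

For a resolvent $R=(S-\zeta)^{-1}$ and $E=S^{ab}-S$,
\[
R^{ab}-R=-R\,(E-ER^{ab}E)\,R .
\]
The middle factor is supported on $\{a,b\}^2$. Its off-diagonal entries are $O(m^{-1/2})$ and its diagonal entries are $O(1/m)$. Hence, for any matrix $N$,
\begin{equation}\label{eq-grad}
\sum_{a<b}\langle M^{ab}-M,N\rangle^2\le C\|N\|_F^2/m,
\end{equation}
which gives \eqref{eq-lin}. For $\Phi=\|[M,Y]\|_F^2$,
\[
\Phi^{ab}-\Phi=2\langle M^{ab}-M,[[M,Y],Y]\rangle+\|[M^{ab}-M,Y]\|_F^2 .
\]
By \eqref{eq-grad}, the squares of the first terms sum to at most $C\|Y\|^2\|Y\|_F^2/m$. The second term is at most $C(r_a+r_b)/m$, where $r_a$ is the sum of $\|YRe_a\|^2$ over the resolvents in $g$. Since $r_a\le C\|Y\|^2$ and $\sum_ar_a\le C\|Y\|_F^2$, the squares of the second terms obey the same bound.
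\end{proof}

By permutation invariance, $\E M=\beta Q+\beta'uu^\top$ with $|\beta|,|\beta'|\le\sup|g|$. The semicircle law gives $\beta\to\int g\,d\mu$.

\begin{lemma}\label{lem-mean}
Let $g\in\mathcal R$, $M=g(S)$ and $v=\Var g(\lambda)$. Uniformly over symmetric $Y$ orthogonal to $I$ and $J$,
\[\E\|[M,Y]\|_F^2\ge(v-o(1))\|Y\|_F^2 .\]
\end{lemma}
\begin{proof}
Within the symmetric matrices, let $\mathcal D_1$ be the diagonal ones, let $\mathcal D_2=\{xu^\top+ux^\top:x\in\R^m\}$, and let $\mathcal W=(\mathcal D_1+\mathcal D_2)^\perp$. Under relabeling of the nodes, $\mathcal W$ is the irreducible representation $S^{(m-2,2)}$, of dimension $m(m-3)/2$, and it occurs only once. So the covariance operator of $M$ preserves $\mathcal W$ and acts there as a scalar.

This operator has trace $(v+o(1))m$. Its norm is $O(1/m)$ by \eqref{eq-lin}, and $\dim\mathcal W^\perp=2m$. The scalar is therefore $(2v+o(1))/m$, and
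\[
\E\|[M,Y]\|_F^2\ge\frac{2v+o(1)}m\,\tr(\ad_Y^2\,\Pi_{\mathcal W}),
\]
where $\Pi$ denotes orthogonal projection.

If $y_a$ are the eigenvalues of $Y$, the trace of $\ad_Y^2$ on all symmetric matrices is $\sum_{a<b}(y_a-y_b)^2=m\|Y\|_F^2$. On $\mathcal D_1$ it is at most $4\|Y\|_F^2$. For $\mathcal D_2$, use the orthonormal basis consisting of $uu^\top$ and the matrices $(xu^\top+ux^\top)/\sqrt2$, with $x$ ranging over an orthonormal basis of $u^\perp$. As $u^\top Yu=0$, these contribute $2\|Yu\|^2$ and at most $\|Yx\|^2+\|Yu\|^2$, respectively. Also $\|Yu\|^2\le\|Y\|_F^2/2$. So the trace on $\mathcal D_2$ is at most $(1+m/2)\|Y\|_F^2$.

The cosine of the angle between $\mathcal D_1$ and $\mathcal D_2$ is $O(m^{-1/2})$. Hence $\Pi_{\mathcal W^\perp}\preceq(1+o(1))(\Pi_{\mathcal D_1}+\Pi_{\mathcal D_2})$, and $\tr(\ad_Y^2\Pi_{\mathcal W})\ge(\frac12-o(1))m\|Y\|_F^2$.
\end{proof}

We transfer these bounds to $K$ as follows. For each $\beta$ in a finite $\delta$-grid of $[0,1]$, choose $g_\beta\in\mathcal R$ within $\delta$ of $\varphi-\beta$ on $[-3,3]$. Since $g_\beta(\lambda_1)\to0$, the grid point $\beta$ nearest to $\varphi(\lambda_1)$ satisfies, whp,
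\begin{equation}\label{eq-approx}
\|K-\beta I-g_\beta(S)\|\le2\delta .
\end{equation}
The same construction applies to $\psi(K)$ for any continuous $\psi:[0,1]\to[0,1]$.

\begin{lemma}\label{lem-vector}
For each such $\psi$ and each $\delta>0$ there is $\theta'>0$ such that, whp,
\[|x^\top\psi(K)x-\E\psi(\varphi(\lambda))|\le\delta\]
for all unit vectors $x$ with at most $\theta'm$ nonzero entries.
\end{lemma}
\begin{proof}
By \eqref{eq-approx}, it suffices to treat $M=g(S)$ for finitely many $g\in\mathcal R$. Since $(u^\top x)^2\le\theta'$, we have $x^\top(\E M)x=\int g\,d\mu+O(\theta')+o(1)$. Take a $\frac14$-net of the unit sphere on each support of size $\lfloor\theta'm\rfloor$. The nets have at most $(9e/\theta')^{\theta'm}$ points in total, and the supremum of $|x^\top(M-\E M)x|$ is at most twice its maximum over them. For small $\theta'$, \eqref{eq-lin} and a union bound finish the proof.
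\end{proof}

\subsection{Matrices with light rows}
We may assume that $s\ge1$ is an integer. Put $\ell=\log(em^2/s)$, so that $\log(e/\theta)\le\ell\le\log(em^2)$. Call $\Delta\in\mathcal E_s$ \emph{light} if each row has at most $m/\ell^8$ nonzero entries.

\begin{lemma}\label{lem-light}
There is $C_1$, depending only on $v_0$, such that for every small $\delta>0$ there is $\theta>0$ for which, whp,
\[
\|\Delta\|_F\le C_1\big(\|[K,\Delta]\|_F+d(\Delta)+\delta\sqrt s\big)
\]
for all $s\le\theta m^2$ and all light $\Delta\in\mathcal E_s$.
\end{lemma}
\begin{proof}
Split the spectrum of $\Delta$ by setting
\[
Y_1=T_{\sqrt m/\ell}(\Delta),\qquad Y_2=T_{4\sqrt m}(\Delta)-Y_1 .
\]
Then $\|\Delta-Y_1-Y_2\|_F=d(\Delta)$. Both $Y_i$ are $1$-Lipschitz functions of $\Delta$ that vanish at zero. By \eqref{eq-lip}, $\|Y_i\|_F\le\sqrt s$ and $\|[K,Y_i]\|_F\le\|[K,\Delta]\|_F$. The matrix $Y_1$ has small operator norm, so \eqref{eq-quad} is strong for it. The matrix $Y_2$ does not, but it ranges over a much smaller set.

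\emph{A net for $Y_1$.} Round the entries of $\Delta$ toward zero to multiples of $\delta$. By \eqref{eq-lip}, this gives a $\delta\sqrt s$-net for the matrices $Y_1$, of size at most $\exp(s\ell+s\log(2/\delta))$.

\emph{A net for $Y_2$.} If $s\le m/\ell^2$, then $Y_2=0$. Otherwise we sparsify at random, as in Maurey's empirical method and \cite{AM07}. Let $q=\ell^{-2}$. Independently for $a<b$, set $\tilde\Delta_{ab}=\tilde\Delta_{ba}=\operatorname{sign}(\Delta_{ab})/q$ with probability $q|\Delta_{ab}|$, and zero otherwise. If row $a$ of $\Delta$ has $d_a$ nonzero entries, then
\[
\E\tr(\Delta-\tilde\Delta)^4\le2\sum_a(d_a/q)^2+Cs/q^3\le Csm/\ell^4
\]
for large $m$. By Markov's inequality, some outcome has at most $3qs$ nonzero entries and $\tr(\Delta-\tilde\Delta)^4\le Csm/\ell^4$. Assign one such outcome to each $\Delta$. There are at most $\exp(Cs/\ell)$ possible outcomes.

Suppose that $\Delta$ and $\Delta'$ receive the same outcome. Let $\Pi,\Pi'$ project onto their eigenvalues of modulus above $\sqrt m/\ell$. Both have rank at most $s\ell^2/m$. Expand $Y_2-Y_2'$ in the two eigenbases. Pairs of small eigenvalues contribute nothing, so
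\begin{align*}
\|Y_2-Y_2'\|_F^2&\le\|\Pi(\Delta-\Delta')\|_F^2+\|(\Delta-\Delta')\Pi'\|_F^2\\
&\le2\sqrt{s\ell^2/m}\,\sqrt{\tr(\Delta-\Delta')^4}\ \le\ Cs/\ell .
\end{align*}
For small $\theta$, one representative per outcome therefore gives a $\delta\sqrt s$-net.

\emph{The union bound.} Let $Y^\perp$ be the component of $Y$ orthogonal to $I$ and $J$. It satisfies $\|Y^\perp\|\le2\|Y\|$. Fix a net point $Y$ and a function $g_\beta$ from \eqref{eq-approx}. For small $\delta$, Lemma \ref{lem-mean} and \eqref{eq-quad} show that
\[
\|[g_\beta(S),Y^\perp]\|_F^2\ge\tfrac{v_0}2\|Y^\perp\|_F^2-\delta^2s
\]
fails with probability at most $\exp(-c_\delta\,sm/\|Y\|^2)$, where $c_\delta>0$ does not depend on $\theta$. This is at most $\exp(-c_\delta s\ell^2)$ on the first net and $\exp(-c_\delta s/16)$ on the second. For small $\theta$, each exponent is at least twice the logarithm of the size of its net.

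We have $s\ell^2\ge c\log^2m$, and the second net is used only when $s>m/\ell^2$. So the total failure probability over all $s$ and $\beta$ is $o(1)$.

Now pass from the nets to all $Y_i$, using \eqref{eq-approx} and $\|[K,uu^\top]\|_F=o(1)$. With an absolute constant $C$, we obtain
\[
\sqrt{v_0/2}\;\|Y_i^\perp\|_F\le\|[K,\Delta]\|_F+C\delta\sqrt s,\qquad i=1,2 .
\]
Finally, $\tr\Delta=0$ and $|u^\top\Delta u|\le\sqrt\theta\|\Delta\|_F$. Hence
\[\|\Delta\|_F\le2\|\Delta^\perp\|_F\le2\big(\|Y_1^\perp\|_F+\|Y_2^\perp\|_F+d(\Delta)\big).\qedhere\]
\end{proof}

\subsection{General sparse matrices}
Let $\Delta\in\mathcal E_s$, and let $\mathcal H$ be the set of rows with more than $m/\ell^8$ nonzero entries. Then $|\mathcal H|\le s\ell^8/m$. Both $|\mathcal H|/m$ and $\ell^{-8}$ can be made as small as we wish by decreasing $\theta$. Let $E$ be the coordinate projection onto $\mathcal H$, and write
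\[
\Delta=\Delta_0+\Delta_1,\qquad \Delta_0=(I-E)\Delta(I-E),\qquad \Delta_1=E\Delta+(I-E)\Delta E .
\]

\emph{The light part.} Lemma \ref{lem-light} applies to $\Delta_0$. Let $u'$ be the unit vector proportional to $(I-E)u$, and let $Q'=I-E-u'u'^\top$. Then $Q'\Delta_0Q'=Q'(Q\Delta Q)Q'$, and compression does not increase $d$. Since $\Delta_0$ is light,
\[\|\Delta_0-Q'\Delta_0Q'\|_F\le2\|\Delta_0u'\|\le3\ell^{-4}\sqrt s.\]
So for small $\theta$,
\begin{equation}\label{eq-light}
\|\Delta_0\|_F\le C_1\big(\|[K,\Delta_0]\|_F+d(Q\Delta Q)+2\delta\sqrt s\big).
\end{equation}

\emph{The heavy part.} By (F1), there is $\varepsilon>0$ such that $\varphi(\lambda)$ falls in any given interval of length $5\varepsilon$ with probability at most $1/100$. Apply Lemma \ref{lem-vector} to finitely many continuous bump functions supported on such intervals. It follows that, whp, every sufficiently sparse unit vector has spectral mass at most $1/50$ under $K$ in every interval of length $2\varepsilon$.

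Let $(k_i,q_i)$ be the eigenpairs of $K$, and let $\mathcal P$ project onto the span of the $q_iq_j^\top$ with $|k_i-k_j|\le\varepsilon$. Each vector $E\Delta q_j$ is supported on $\mathcal H$, so $\|\mathcal P(E\Delta)\|_F^2\le\|E\Delta\|_F^2/50$. By transposition, the same holds for $(I-E)\Delta E$. Thus $\|\mathcal P\Delta_1\|_F^2\le\|\Delta_1\|_F^2/25$, and
\begin{equation}\label{eq-heavy}
\|[K,\Delta_1]\|_F\ge\varepsilon\|\Delta_1-\mathcal P\Delta_1\|_F\ge\tfrac\varepsilon2\|\Delta_1\|_F .
\end{equation}

\emph{The cross term.} Each column $x$ of $\Delta_0$ has a small support disjoint from $\mathcal H$. By Lemma \ref{lem-vector}, the compressions of $K$ and $K^2$ to the union of these two sets are within $\delta^2$ of multiples of the identity. Hence $\|EKx\|$ and $\|EK^2x\|$ are at most $\delta^2\|x\|$.

The matrix $N=K^2\Delta_0-2K\Delta_0K+\Delta_0K^2$ is symmetric, and so $\|NE\|_F=\|EN\|_F\le3\delta^2\|\Delta_0\|_F$. Therefore
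\[
|\langle[K,\Delta_1],[K,\Delta_0]\rangle|=|\langle\Delta_1,N\rangle|\le6\delta^2s ,
\]
and $\|[K,\Delta_i]\|_F\le\|[K,\Delta]\|_F+4\delta\sqrt s$ for $i=0,1$.

Combining this with \eqref{eq-light} and \eqref{eq-heavy} gives
\[\|\Delta\|_F\le C_2\big(\|[K,\Delta]\|_F+d(Q\Delta Q)+\delta\sqrt s\big),\]
where $C_2\ge1$ depends only on $v_0$ and $\varepsilon$. Take $c_0=1/C_2$. \qed

\section{Proof of Proposition \ref{prop-noise}}
Let $b,z,y$ be as in Lemma \ref{lem-spec}. Write $K_0\one=b_0\one+w$ with $w\perp\one$. Then $b_0=b+o(1)$. Also $Au=d_0u+\sigma\sqrt m\,z$, where $d_0=(p+o(1))m$. Applying $Q$ to the identity $K_0Au=AK_0u$ gives
\[
(d_0I-QAQ)\,w=-\sigma m\,Q(K_0-b_0I)z .
\]
Since $\|QAQ\|=O(\sqrt m)$ and $\|K_0-K\|=o(1)$, it follows that
\begin{equation}\label{eq-w}
\|w+(\sigma/p)\,y\|=o(1).
\end{equation}
By Lemma \ref{lem-spec}(ii), $\|w\|_\infty+\|K_1w\|_\infty=o(1)$. By \eqref{eq-bilinear} and a union bound, $\|(K_1-K_0)\one\|_\infty\le C\sqrt{m\log m/n}$ whp. Hence $\|K_1\one\|_\infty\le C$.

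\emph{The entrywise bound.} Let $B\in\{A,\bar A\}$ and $N=K_2-K_0$. Then
\[[K_1,[K_2,B]]=[K_1,[K_0,B]]+[K_1,[N,B]].\]
The first term vanishes for $B=A$. For $B=\bar A$ we have $[K_0,\bar A]=w\one^\top-\one w^\top$, so its $(a,a')$ entry is
\[
(K_1w)_a-(K_1\one)_aw_{a'}-w_a(K_1\one)_{a'}+(K_1w)_{a'},
\]
which is $o(1)$ uniformly. The $(a,a')$ entry of the second term is
\[
(K_1e_a)^\top NBe_{a'}-(BK_1e_a)^\top Ne_{a'}-e_a^\top NBK_1e_{a'}+(Be_a)^\top NK_1e_{a'} .
\]
Here $\|Be_a\|\le\sqrt m$. Since $B$ is within $O(\sqrt m)$ of $pJ$ or $(1-p)J$ in norm, and $\|K_1\one\|_\infty\le C$, we also have $\|BK_1e_a\|\le C\sqrt m$. Conditionally on $A$ and $K_1$, \eqref{eq-bilinear} and a union bound show that whp all these entries are at most $C\sqrt{m\log m/n}$ in modulus.

\emph{The orientation.} Let $\hat y=Q(K_1-(u^\top K_1u)I)z$, so that $\|\hat y-y\|=o(1)$. Since $QA\one=\sigma mz$,
\[
\frac{\mathcal T(A)}{\sigma m}=w^\top\hat y+\one^\top N\hat y=-\frac\sigma p\|y\|^2+o(1).
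\]
Here we used \eqref{eq-w}, and \eqref{eq-bilinear} conditionally on $A$ and $K_1$. By Lemma \ref{lem-spec}(ii), the right side is negative whp. Finally $Q\bar A\one=-QA\one$, so $\mathcal T(\bar A)=-\mathcal T(A)$. \qed

\section{Proof of Theorem \ref{thm-main}}
Let $\gamma_0=c_0^2/480$ and $\gamma\le\gamma_0$. Take $\theta\le1$ from Proposition \ref{prop-rsc} with $\delta=c_0\gamma/32$. Take $k_0$ from Proposition \ref{prop-init} with $\theta\gamma^2/64$ in place of $\theta$. Write $\mathcal L=\ad_{K_1}\ad_{K_2}$. By Proposition \ref{prop-noise}, we can choose $C$ so that whp $\|\mathcal LB\|_\infty\le\gamma/8$ for both $B=A$ and $B=\bar A$.

As in \cite{LZS23}, we compare empirical and population commutators through the bound $\|[K_i-K,X]\|_F\le2\|K_i-K\|\|X\|_F$. With Lemma \ref{lem-sample}, it shows that whp $\mathcal L-\ad_K^2$ has norm at most $\gamma$. Since $\sigma\le\frac12$, we also have $\|QBQ\|\le2\sqrt m$ whp for both choices of $B$. The rest of the proof is deterministic on these events.

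Let $B\in\{A,\bar A\}$ be the graph close to $X^0$, and put
\[
r_t=(1-\gamma)^t\,\frac{\gamma\sqrt\theta\,m}{8},\qquad s_t=\frac{64\,r_t^2}{\gamma^2}\le\theta m^2 .
\]
We show by induction that $\Delta=X^t-B$ satisfies $\|\Delta\|_F\le r_t$ and $\Delta\in\mathcal E_{s_t}$. This holds for $t=0$.

The matrix $Z$ is the projection of $X^t$ onto the convex set of symmetric $X$ with $\|QXQ\|\le2\sqrt m$, and this set contains $B$. With $\Delta'=Z-B$ and $a=\|X^t-Z\|_F$, we therefore have $\|\Delta'\|_F^2\le\|\Delta\|_F^2-a^2$. Also $\|Q\Delta'Q\|\le4\sqrt m$, so $d(Q\Delta Q)\le a$. Put $a'=\|[K,\Delta']\|_F$. Proposition \ref{prop-rsc} gives
\[
a'+2a\ \ge\ \|[K,\Delta]\|_F+d(Q\Delta Q)\ \ge\ c_0\big(\|\Delta\|_F-r_t/4\big).
\]
Since $0\preceq\ad_K^2\preceq I$,
\[
\|(I-\ad_K^2)\Delta'\|_F^2\le\|\Delta\|_F^2-a^2-a'^2\le\|\Delta\|_F^2-\tfrac15(a'+2a)^2 .
\]
If $\|\Delta\|_F\ge r_t/2$, this is at most $(1-c_0^2/80)r_t^2$. Otherwise it is at most $r_t^2/4$. In both cases the norm is at most $(1-3\gamma)r_t$. Hence $V=(I-\mathcal L)\Delta'$ satisfies $\|V\|_F\le(1-2\gamma)r_t$.

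Now $W=B-\mathcal LB+V$. The map $x\mapsto(1+\gamma)x-\gamma/2$ sends $0$ and $1$ a distance $\gamma/2$ outside $[0,1]$, while $(1+\gamma)\|\mathcal LB\|_\infty\le\gamma/4$. So, entry by entry,
\[
|X^{t+1}-B|\le\max\{(1+\gamma)|V|-\gamma/4,\ 0\}.
\]
Therefore $\|X^{t+1}-B\|_F\le(1+\gamma)(1-2\gamma)r_t\le r_{t+1}$. An entry of $X^{t+1}-B$ can be nonzero only where $|V|>\gamma/8$, and there are at most $64\|V\|_F^2/\gamma^2\le s_{t+1}$ such entries. This completes the induction.

For $t\ge2\gamma^{-1}\log m$ we have $s_t<1$, so $X^t=B$. By Proposition \ref{prop-noise}, the last step returns $A$. \qed

\section{Proof of Theorem \ref{thm-lower}}
Let $N=\binom m2$. Flip one uniformly random pair of $A$, and reveal the resulting graph $B$ to the estimator. Given $B$, the graph $A$ is one of the $N$ graphs $B^{ab}$. Their prior probabilities are within a constant factor of each other, so each has conditional probability at most $C/N$. It therefore suffices to bound the success probability when $A$ is uniform among them.

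Let $\Sigma$ and $\Sigma'$ be the covariances for $B$ and $B^{ab}$. By \eqref{eq-lip}, $\|\Sigma'-\Sigma\|_F^2\le C/m$. Since $\Sigma\succeq(\inf f)I$, for large $m$ we have
\[
\mathrm{KL}\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\big)\le\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F^2\le C/m .
\]
So the mutual information between the flipped pair and the $n$ signals is at most $Cn/m$. By Fano's inequality, the success probability under the uniform prior is at most $(Cn/m+\log2)/\log N$. Averaging over $B$ proves the theorem. \qed

\end{document}
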